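# A SHORT INDUCTIVE PROOF OF THE TAIL BOUND FOR QUADRATIC FORMS IN INDEPENDENT SUBGAUSSIAN RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

> Consider a centered quadratic form, with symmetric square summable coefficients, in independent random variables having zero means and uniformly subgaussian tails. This note gives a short proof of Wright's exponential bound for the tail of such a form. One variable is integrated out, which leaves a quadratic form in the remaining variables, and the proof proceeds by induction. No symmetrization, decoupling, normal comparison or diagonalization is used, and the diagonal terms are not treated separately. The argument also gives the known stronger bound, in which the operator norm is that of the coefficients rather than of their absolute values.

*Key words and phrases.* Hanson–Wright inequality, quadratic forms, subgaussian variables.

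Throughout, $X_i$, $i=0,\pm1,\pm2,\dots$, are independent random variables with $EX_i=0$ which satisfy, for some positive $M$ and $\gamma$,

$$P[|X_i|\ge x]\le M\int_x^\infty e^{-\gamma t^2}\,dt\qquad (x\ge0). \tag{1}$$

The coefficients $a_{ij}=a_{ji}$ are real, and $\Lambda^2=\sum_{i,j}a_{ij}^2$ is finite and, to avoid the trivial case, positive. Write $\rho$ and $\|A\|$ for the operator norms on $l_2$ of $(a_{ij})$ and of $A=(|a_{ij}|)$, respectively, so that $0<\rho\le\|A\|\le\Lambda$. We study the sums

$$S_N=\sum_{i,j=-N}^N a_{ij}\bigl(X_iX_j-E(X_iX_j)\bigr).$$

The theorem below, with $\|A\|$ in place of $\rho$, is due to Hanson and Wright [2] for symmetric distributions and to Wright [6] in general. The version with $\rho$ was proved by Rudelson and Vershynin [3] by decoupling and comparison with normal variables. Latała's proof for matrices with zero diagonal, in the appendix of [1], also uses decoupling. The simplest earlier proof known to us, and the closest to ours, is that of Ziemann [7]. He replaces the variables in the off-diagonal part by normal variables one at a time, diagonalizes the resulting form, and estimates a product of chi-square moment generating functions. He then bounds the diagonal part by a second argument and joins the two parts by the Cauchy–Schwarz inequality. Skórski [4] combines normal replacement with a delicate bound for $E\exp\{uX-s(X^2-1)\}$, obtaining sharp constants when the variances and the subgaussian variance proxy equal one.

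Our aim is a proof consisting of one scalar inequality and one induction. As in [7], we integrate out the last variable, and the square of a linear form in the others appears in the exponent. In [7] that square is converted into a normal variable. Here it is absorbed into the coefficient matrix, much as a Schur complement arises when a Gaussian integral is evaluated one coordinate at a time. The point is that this step preserves the bound on the operator norm, and lowers the sum of the squared coefficients by enough to pay for itself. The scalar inequality comes from the usual Taylor estimate for subgaussian variables (compare [5], Section 2.5). We do not try to optimize the constants.

**THEOREM.** *Let the $X_i$ be independent, have zero means and satisfy* (1), *and let $(a_{ij})$ be real and symmetric with $0<\Lambda<\infty$. Then $S_N$ converges almost surely and in quadratic mean to a random variable $S$, and*

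$$P[S\ge\varepsilon]\le\exp\{-\min(C_1\varepsilon/\rho,\ C_2\varepsilon^2/\Lambda^2)\}\qquad(\varepsilon>0), \tag{2}$$

*where $C_1,C_2>0$ are determined by $M$ and $\gamma$. In particular,* (2) *holds with $\|A\|$ in place of $\rho$.*

**PROOF.** For $0<s<\gamma$, (1) and Fubini's theorem give

$$Ee^{sX_i^2}-1=\int_0^\infty 2sx\,e^{sx^2}P[|X_i|\ge x]\,dx\le M\int_0^\infty(e^{st^2}-1)e^{-\gamma t^2}\,dt,$$

and the last integral tends to zero with $s$. After dividing every $X_i$ by a suitable $\lambda=\lambda(M,\gamma)>0$, we may therefore assume that $Ee^{13X_i^2}\le2$. In particular $\sigma_i^2=EX_i^2\le1$.

We first show that for $X=X_i$, $\sigma=\sigma_i$, $|a|\le1$ and all real $b$,

$$E\exp\{a(X^2-\sigma^2)+2bX\}\le\exp\{a^2+b^2/2\}. \tag{3}$$

Put $Y=aX^2+2bX$. Then $|Y|\le5X^2+b^2/4$ and, by Cauchy's inequality,

$$\tfrac12Y^2\le\tfrac12(a^2+b^2/4)(X^4+16X^2)\le(a^2+b^2/4)(e^{8X^2}-1).$$

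Insert these bounds in $e^Y\le1+Y+\frac12Y^2e^{|Y|}$. Since $E(e^{13X^2}-e^{5X^2})\le1$ and $1+a\sigma^2\ge0$, we obtain

$$Ee^Y\le1+a\sigma^2+(a^2+b^2/4)e^{b^2/4}\le(1+a\sigma^2+a^2+b^2/4)\,e^{b^2/4}\le e^{a\sigma^2+a^2+b^2/2},$$

which is (3).

Now take any $n$ of the variables and relabel them $X_1,\dots,X_n$. For a real symmetric $n\times n$ matrix $H=(h_{ij})$, put

$$Q(H)=\sum_{i,j}h_{ij}\bigl(X_iX_j-E(X_iX_j)\bigr),\qquad \|H\|_F^2=\sum_{i,j}h_{ij}^2 .$$

Recall that the operator norm of $H$ is $\|H\|=\sup_{|x|=1}|x^THx|$, where $|x|$ is the Euclidean length. We prove by induction on $n$ that

$$Ee^{Q(H)}\le\exp\{\|H\|_F^2\}\qquad\text{whenever }\|H\|\le1. \tag{4}$$

For $n=1$ this is (3) with $b=0$. For $n>1$ write

$$H=\begin{pmatrix}B&v\\ v^T&a\end{pmatrix},\qquad H'=B+\tfrac12vv^T,\qquad b=\sum_{i<n}v_iX_i,$$

where $a=h_{nn}$. Each of $\|B\|$, $|v|$ and $|a|$ is at most 1. We have

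$$Q(H)=Q(B)+a(X_n^2-\sigma_n^2)+2bX_n,\qquad b^2=Q(vv^T)+Eb^2\le Q(vv^T)+|v|^2 .$$

Applying (3) to $X_n$, with $X_1,\dots,X_{n-1}$ held fixed, thus gives

$$Ee^{Q(H)}\le Ee^{Q(B)+a^2+b^2/2}\le e^{a^2+|v|^2/2}\,Ee^{Q(H')}. \tag{5}$$

The induction hypothesis applies to $H'$, because for every unit vector $x\in\mathbb R^{n-1}$,

$$-1\le x^TBx\le x^TH'x\le\tfrac12\bigl(1+|Bx|^2\bigr)+\tfrac12(v^Tx)^2=\tfrac12+\tfrac12\left|H\binom{x}{0}\right|^2\le1 .$$

Furthermore,

$$\|H'\|_F^2=\|B\|_F^2+v^TBv+\tfrac14|v|^4\le\|B\|_F^2+\tfrac54|v|^2 .$$

Hence (5) yields

$$\log Ee^{Q(H)}\le a^2+\tfrac74|v|^2+\|B\|_F^2\le a^2+2|v|^2+\|B\|_F^2=\|H\|_F^2,$$

and (4) is proved.

Taking $H=(\theta a_{ij})_{i,j=-N}^N$ in (4), we find that

$$Ee^{\theta S_N}\le e^{\theta^2\Lambda^2}\qquad\text{for all }N\text{ and all }|\theta|\le1/\rho. \tag{6}$$

Each term of $S_N-S_{N-1}$ has conditional mean zero given $\{X_i:|i|<N\}$, so $\{S_N\}$ is a martingale. It is bounded in $L^2$, by (6) and the inequality $y^2\le e^y+e^{-y}$. It therefore converges almost surely and in quadratic mean, and by Fatou's lemma its limit $S$ also satisfies (6). Markov's inequality with $\theta=\min\{1/\rho,\ \varepsilon/(2\Lambda^2)\}$ now gives

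$$P[S\ge\varepsilon]\le e^{-\theta\varepsilon+\theta^2\Lambda^2}\le e^{-\theta\varepsilon/2}=\exp\Bigl\{-\min\Bigl(\frac{\varepsilon}{2\rho},\ \frac{\varepsilon^2}{4\Lambda^2}\Bigr)\Bigr\}.$$

The initial change of scale divided $S$ by $\lambda^2$, so (2) holds for the original variables with $C_1=1/(2\lambda^2)$ and $C_2=1/(4\lambda^4)$. ∎
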